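# Black-box Optimization with Unknown Constraints over Convex Symmetric Classes: Gaussian Processes Are Nearly Query-Optimal

Claude

*Autonomous unpublished manuscript*

**Abstract**

Overparameterized deep networks have been proposed as replacements for Gaussian processes (GPs) in black-box optimization with unknown constraints. We ask whether they, or any other method, can need far fewer queries. Suppose that the objective and the $K$ constraints lie in a known bounded, convex, symmetric class $\mathcal F$ on a finite domain and are observed with Gaussian noise. This covers deep ReLU networks with bounded spectral norms and unrestricted width, with no lazy-training assumption. We prove three results, each up to polylogarithmic factors.

First, if any algorithm minimizes every function in $\mathcal F$ to accuracy $\varepsilon$ with $T\ge\varepsilon^{-2}$ queries, then a single GP solves the constrained problem to accuracy $16\varepsilon$ with as many queries. Its kernel and design are drawn before any observation, and its information gain is at most of order $T\varepsilon^2$. Second, a sequence of GPs competes on every individual instance. If an algorithm that is $\varepsilon$-correct on $25\mathcal F$ spends $\tau$ queries there on average, the GPs reach accuracy $10\varepsilon$ with $(K+1)\tau+\varepsilon^{-2}$ queries. Third, for a fixed penalty weight, a sequence of GPs attains the minimax penalized cumulative regret, up to an additive $\sqrt T$.

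The kernels are constructed from the class, and the results concern queries rather than running time.

## 1 INTRODUCTION

In black-box optimization with unknown constraints, a learner minimizes an expensive function subject to conditions that it can only evaluate by noisy experiments. The standard approach models each function by a GP and discards points whose lower confidence bounds (LCBs) violate a constraint [Xu et al., 2023]. Its guarantees assume that the functions lie in a reproducing kernel Hilbert space (RKHS), and they are expressed through the maximum information gain $\gamma_T$ [Srinivas et al., 2010].

Phan-Trong, Tran and Gupta [2025] replace the GPs by overparameterized deep networks, aiming at lower computational cost and better handling of structured data. Their analysis uses the neural tangent kernel (NTK), so their bounds only equal those of a GP. The statistical question behind the proposal is therefore left open: could a network that really learns features need far fewer queries than every GP?

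For regression the answer is yes, even on convex classes [Barron, 1993; Hayakawa and Suzuki, 2020]. We show that optimization behaves differently.

Several earlier results point in this direction. Without noise, deterministic optimization over a convex symmetric class is equivalent to uniform approximation [Wasilkowski, 1984]. With Gaussian noise and a given design, affine estimators of one linear functional are nearly minimax over convex classes [Donoho, 1994]. These ideas lead to a linear estimator with as many features as queries. They do not give a GP posterior, and a kernel of rank $T$ can make every information-gain bound vacuous.

Instance-dependent query bounds with matching lower bounds are available for particular classes. These include linear classes [Fiez et al., 2019], with extensions to kernels and unknown constraints [Camilleri et al., 2021, 2022], and Lipschitz classes [Bachoc et al., 2021; Zhao, 2026]. For unconstrained cumulative regret, Foster et al. [2022] treat general convex classes through the decision-estimation coefficient. Their algorithm uses exponential weights and produces no kernel or surrogate model.

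Our contributions hold for every bounded, convex, symmetric class on a finite domain, under Gaussian noise.

- **A converse to information-gain bounds.** If the class can be optimized to accuracy $\varepsilon$ with $T\ge\varepsilon^{-2}$ queries by any method, then each of its functions is, with high probability, $O(\varepsilon)$-close to the unit RKHS ball of a random kernel with information gain $\tilde O(T\varepsilon^2)$. Ordinary GP regression with that kernel solves the constrained problem (Theorem 4.1).
- **Optimality on every instance.** GPs compete with every algorithm that must stop with a correct answer, even on easy instances. The comparison loses constants in the accuracy and in the radius of the class, and a factor $K+1$ and logarithms in the number of queries (Theorem 4.3).
- **Minimax cumulative regret.** A logarithmic number of GP fits attains the minimax penalized regret, up to logarithms, the penalty weight and an additive $\sqrt T$ (Theorem 4.4).

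The main new tool is Lemma 3.3, which turns a design that distinguishes the class from zero into a GP of small rank. Its proof combines Donoho's duality with the sequential Monte Carlo idea of Halton [1962]. Our algorithms follow the design-based elimination pattern of Fiez et al. [2019] and Wagenmaker et al. [2021].

## 2 PROBLEM SETTING

Let $\mathcal X$ be a finite domain with $N$ points. Our losses are polynomial in $\log N$, so for a fine grid in dimension $d$ they are polynomial in $d$. An *instance* is a tuple $I=(f_0,\dots,f_K)=(f,c_1,\dots,c_K)$ of real functions on $\mathcal X$, and the problem is

$$\min_{x\in\mathcal X} f(x)\quad\text{subject to}\quad c(x):=\max_{1\le i\le K}c_i(x)\le 0 .$$

When $K=0$ we set $c\equiv-\infty$. The instance is *feasible* if some point satisfies the constraints, and $f^*$ then denotes the optimal value.

Feedback is coupled: a query at $x$ returns all $K+1$ values $f_a(x)$, each with independent $\mathcal N(0,1)$ noise. Competing algorithms may be adaptive, randomized and computationally unbounded. The letter $C$ denotes universal constants, and $[u]^+=\max(u,0)$.

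## 3 GAUSSIAN PROCESS SURROGATES FOR AN ARBITRARY CONVEX CLASS

### 3.1 OVERPARAMETERIZED NETWORKS FORM CONVEX CLASSES

**Assumption 3.1.** The instance lies in $\mathcal F^{K+1}$, where $\mathcal F\subseteq[-1,1]^{\mathcal X}$ is known, nonempty, closed, convex and symmetric ($\mathcal F=-\mathcal F$).

Unrestricted width produces convexity; see Neyshabur et al. [2015] for this phenomenon. Let $\mathcal X$ lie in the Euclidean unit ball, and consider the ReLU networks

$$x\mapsto q^\top \operatorname{relu}\big(W^{(D)}\cdots\operatorname{relu}(W^{(1)}x)\big),\qquad \|W^{(l)}\|_{\rm op}\le1,\quad\|q\|_2\le1,$$

of fixed depth and arbitrary widths. Given two of them and $\lambda\in[0,1]$, stack their first layers with factors $\sqrt\lambda$ and $\sqrt{1-\lambda}$. Do the same with their output vectors, and make the other layers block diagonal. The new network obeys the norm bounds and, by homogeneity, computes the convex combination. Replacing $q$ by $-q$ gives symmetry. Hence the closure of this class satisfies Assumption 3.1.

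After scaling, so do NTK, Barron, Hölder and Besov balls. So does any architecture consisting of arbitrarily many parallel bounded feature extractors followed by an $\ell_1$-bounded linear readout.

### 3.2 RESOLVING DESIGNS

A *design* is a function $n:\mathcal X\to[0,\infty)$, with mass $|n|=\sum_x n(x)$. An *accuracy profile* is a function $w:\mathcal X\to(0,\infty)$.

**Definition 3.2.** The design $n$ *resolves* $w$ if every $g\in\mathcal F$ with $\sum_x n(x)g(x)^2\le1$ satisfies $|g|\le w$ on $\mathcal X$.

A design that resolves $w$ also resolves every larger profile. Since $g\in\mathcal F$ implies $g/a\in\mathcal F$ for $a\ge1$,

$$n\text{ resolves }w\quad\Longrightarrow\quad n/a^2\text{ resolves }aw\qquad(a\ge1).\tag{1}$$

The designs resolving $w$ include $1/w^2$. They form a closed set, as one sees by applying the definition to $sg$ and letting $s\uparrow1$. Thus the minima in our algorithms are attained.

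### 3.3 INFORMATION GAIN AND THE CONFIDENCE BOUND

For a kernel $k$, let $\mu$ and $\sigma$ be the posterior mean and standard deviation under the prior $\mathrm{GP}(0,k)$ with unit noise variance. The maximum information gain is

$$\gamma_t(k)=\max_{x_1,\dots,x_t\in\mathcal X}\tfrac12\log\det\big(\mathrm{Id}+[k(x_i,x_j)]_{i,j}\big).$$

**Lemma 3.3.** *Let Assumption 3.1 hold, let $n$ resolve a profile $w\le1$, and let $\delta\in(0,1)$. Put*

$$w_0=\min_x w(x),\quad J=1+\lceil\log_2(1/w_0)\rceil,\quad L=\lceil50\log(9NJ/\delta)\rceil,\quad\beta=\sqrt L .$$

*There are a random kernel $k$ and random query counts $m:\mathcal X\to\{0,1,\dots\}$, whose law depends only on $(\mathcal F,n,w,\delta)$, such that*

$$\mathbb E\,m(x)\le2JL^2n(x),\qquad \operatorname{rank}k\le L^{-1}\sum_x m(x)w(x)^2 .$$

*For each $f\in\mathcal F$, after each $x$ is queried $m(x)$ times, the following hold with probability at least $1-\delta$.*

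*(a) $|m|\le4JL^2(|n|+w_0^{-2})$, and $\gamma_t(k)\le\frac12\operatorname{rank}(k)\log(1+t^2)$ for all $t\ge|m|$.*

*(b) Some $f_k$ of RKHS norm at most $1$ equals $f$ at every queried point and satisfies $|f-f_k|\le3w$.*

*(c) $|f(x)-\mu(x)|\le\beta\sigma(x)+3w(x)\le4w(x)$ for all $x\in\mathcal X$.*

Part (c) has the form that Phan-Trong et al. [2025, Lemma 3.5] state for random NTK features: a variance term plus an additive approximation error. In general, regression can amplify such an error by a factor of order $\sqrt{\gamma_t}$ [Lattimore et al., 2020; Bogunovic and Krause, 2021]. Here there is no amplification, because $f-f_k$ vanishes wherever we query.

### 3.4 THE ALGORITHMS

The procedure $\mathrm{GP}(n,w)$ draws $(k,m)$ from Lemma 3.3, makes fresh queries, and returns the posterior means $\mu_0,\dots,\mu_K$. Its failure probability is set in the proofs.

Both algorithms keep an active set $A$. In stage $j$ they set $w=\eta_j:=2^{-j}$ on $A$ and leave $w$ unchanged elsewhere. The data influence the next kernel only through $w$, and that kernel's confidence bound is valid for every function in $\mathcal F$.

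**Algorithm 1** (input: accuracy $\varepsilon$)

For $B=\varepsilon^{-2},2\varepsilon^{-2},4\varepsilon^{-2},\dots$, start from the interval $[-2,1]$ and bisect it $\lceil\log_2(3/\varepsilon)\rceil$ times. At each midpoint $\ell$, call $\mathrm{Test}(\ell,B)$. Keep the lower half after HIGH and the upper half after LOW.

$\mathrm{Test}(\ell,B)$:

1. Set $A=\mathcal X$.
2. For $j=0,\dots,\lceil\log_2(1/\varepsilon)\rceil$:
   - Set $w=\eta_j$ on $A$, and let $n$ be a design of least mass resolving $w$.
   - If $|n|>B$, return HIGH. Otherwise call $\mathrm{GP}(n,w)$.
   - Remove from $A$ each $x$ with $\max\{\mu_0(x)-\ell,\mu_1(x),\dots,\mu_K(x)\}>4\eta_j+2\varepsilon$.
3. If $A$ is empty, return LOW. Otherwise stop the whole algorithm and output a minimizer of $\mu_0$ over $A$.

**Algorithm 2** (input: horizon $T$, penalty weight $\Lambda$, target $\rho$)

1. Set $A=\mathcal X$ and $\kappa=4(1+\Lambda)$. Halt as soon as $T$ queries have been made.
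2. For $j=0,1,\dots$, while $\eta_j\ge16\rho/T$:
   - Set $w=\eta_j$ on $A$, and let $n$ minimize $\sum_x n(x)w(x)$ among designs resolving $w$.
   - Call $\mathrm{GP}(n,w)$ and set $\hat P=\mu_0+\Lambda[\max_{i\ge1}\mu_i]^+$.
   - Remove from $A$ each $x$ with $\hat P(x)>\min_A\hat P+3\kappa\eta_j$.
3. Query one point of $A$ in all remaining rounds.

## 4 THEORETICAL ANALYSIS

### 4.1 METRICS

A point $x$ is an *$\varepsilon$-solution* if $f(x)\le f^*+\varepsilon$ and $c(x)\le\varepsilon$. An algorithm is *$\varepsilon$-correct on a class* if, on every feasible instance from that class, it stops and outputs an $\varepsilon$-solution with probability at least $9/10$. Throughout, $0<\varepsilon\le1/2$ and $0<\delta<1$.

For cumulative performance we use a penalty, following Lu and Paulson [2022]. For $\Lambda\ge0$, put

$$P=f+\Lambda[c]^+,\qquad\Delta=P-\min P,\qquad R_T^\Lambda=\sum_{t=1}^T\Delta(x_t).$$

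Let $R_T^*$ be the infimum over all algorithms of $\sup_{I\in\mathcal F^{K+1}}\mathbb E R_T^\Lambda$. For $K=0$ this is the usual minimax regret.

### 4.2 MAIN RESULTS

**Theorem 4.1 (one GP suffices).** *Under Assumption 3.1, suppose that some algorithm making at most $T\ge\varepsilon^{-2}$ queries is $\varepsilon$-correct on $\mathcal F$ for the problem without constraints. Let $\mathcal L=\log(2N(K+1)T/\delta)$.*

*Then there are a random kernel $k$ and a random list of at most $t\le C\mathcal L^3T$ query points, both drawn before any observation, such that the following hold for each instance with probability at least $1-\delta$.*

*(a) $\operatorname{rank}k\le C\mathcal L^2\,T\varepsilon^2$ and $\gamma_t(k)\le C\mathcal L^3\,T\varepsilon^2$.*

*(b) Each $f_a$ is uniformly within $6\varepsilon$ of the unit RKHS ball, and $|f_a-\mu_a|\le\beta\sigma+6\varepsilon\le8\varepsilon$ on $\mathcal X$, where $\beta\le C\sqrt{\mathcal L}$.*

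*(c) If the instance is feasible, minimizing $\mu_0$ subject to the LCB conditions $\mu_i-\beta\sigma-6\varepsilon\le0$, $1\le i\le K$, gives a $16\varepsilon$-solution.*

Thus the familiar rate $\sqrt{\gamma_T/T}$, for a suitable kernel, is as good as any achievable worst-case accuracy $\varepsilon\ge T^{-1/2}$, up to logarithms. The structural part of this statement has a deterministic form.

**Proposition 4.2.** *Under the hypotheses of Theorem 4.1, one linear space of dimension at most $CT\varepsilon^2\log(N+1)$ approximates every $f\in\mathcal F$ uniformly within $C\varepsilon$.*

A worst-case theorem leaves open that networks are much faster on easy instances. To address this, define for a feasible instance

$$\ell^\circ=\min\{f(x):c(x)\le\varepsilon\},\qquad G_\ell=\max(f-\ell,\,c),$$

$$H(I,\varepsilon)=\min\Big\{|n|:\ n\text{ resolves }\tfrac1{24}\big([G_{\ell^\circ}]^++2\varepsilon\big)\Big\}.$$

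**Theorem 4.3 (every instance).** *Under Assumption 3.1, let $I$ be feasible and $\mathcal L=\log(2N(K+1)/(\varepsilon\delta))$.*

*(a) If an algorithm is $\varepsilon$-correct on $25\mathcal F$ and makes $\tau$ queries in expectation on $I$, then*

$$H(I,\varepsilon)\le2304\big((K+1)\tau+\varepsilon^{-2}\big).$$

*(b) With probability at least $1-\delta$, Algorithm 1 outputs a $10\varepsilon$-solution after at most $C\mathcal L^5\big(H(I,\varepsilon)+\varepsilon^{-2}\big)$ queries.*

The competitor in (a) may be tailored to $I$. No strictly feasible point or other constraint qualification is needed.

**Theorem 4.4 (cumulative regret).** *Under Assumption 3.1, let $T\ge2$ and $\rho=R_T^*+\sqrt T$. On every instance, Algorithm 2 calls the GP procedure at most $\log_2T$ times and satisfies*

$$\mathbb E R_T^\Lambda\le C(1+\Lambda)\log^3\!\big(2N(K+1)T\big)\,\big(R_T^*+\sqrt T\big).$$

**Remark 4.5.** Suppose that the instance is feasible and $\Lambda/2$ is an exact penalty, meaning $f+\frac\Lambda2[c]^+\ge f^*$ on $\mathcal X$. Then $\Delta\ge[f-f^*]^+$ and $\Delta\ge\frac\Lambda2[c]^+$. In that case Theorem 4.4 also bounds the cumulative positive regret and violation used by Phan-Trong et al. [2025]. We do not claim minimax optimality for those two quantities themselves.

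## 5 EXAMPLES AND LIMITS

### 5.1 ARBITRARY CLASSES

Theorem 4.1 also identifies what a GP fixed in advance can do on a class that is not convex. Let $\mathcal G\subseteq[-1,1]^{\mathcal X}$ be nonempty and compact, and let $\mathcal F=\operatorname{conv}(\mathcal G\cup-\mathcal G)$.

Write $T^*(\varepsilon)$ for the least query budget of an algorithm that is $\varepsilon$-correct on $\mathcal F$ without constraints. Write $T_{\rm GP}(\varepsilon)$ for the least budget with which a random kernel and random query points, drawn in advance, give $\|\mu-g\|_\infty\le\varepsilon$ with probability at least $1-\frac1{10(N+1)}$ for each $g\in\mathcal G$.

**Corollary 5.1.** *With $T=\max(T^*(\varepsilon),\lceil\varepsilon^{-2}\rceil)$,*

$$T^*(2\varepsilon)\le T_{\rm GP}(\varepsilon),\qquad T_{\rm GP}(8\varepsilon)\le CT\log^3(2NT).$$

The first inequality is the classical convex-hull argument for linear estimators; see Hayakawa and Suzuki [2020]. The second says that passing to the hull is the only substantial price of using a GP.

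### 5.2 WHAT CANNOT BE IMPROVED

**Convexity is needed.** Let $\mathcal X=\{\pm1\}^d$ and let $\mathcal G$ consist of the signed parities. Each is a two-layer ReLU network with $O(d)$ neurons. Least squares over $\mathcal G$ identifies it from $O(d)$ random queries.

The hull, however, contains the indicator of every point. A design resolving the constant profile $1/2$ must therefore put mass greater than $1$ on every point. By Lemma A.1 and Corollary 5.1, $T_{\rm GP}(1/8)>2^d/8$ for $d\ge7$.

**Regression is different.** On the same hull, $T$ random queries give $L^2$ error $O((d/T)^{1/4})$ [Juditsky and Nemirovski, 2000]. Since parities are orthonormal, a subspace within $L^2$ distance $1/2$ of all of them has dimension at least $\frac34 2^d$. So Proposition 4.2 has no analogue for $L^2$ learning.

**The dimension $T\varepsilon^2$ is sharp.** The cube $[-1,1]^{\mathcal X}$ can be optimized with $O(N/\varepsilon^2)$ queries [Even-Dar et al., 2006]. No proper subspace approximates it with uniform error below $1$.

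## 6 CONCLUSION

On a known bounded, convex, symmetric class over a finite domain, suitably constructed GPs are nearly optimal in worst-case accuracy, in instance-wise stopping time and in penalized regret, in the senses made precise above. This includes deep networks with bounded spectral norms and unrestricted width.

A large advantage for neural surrogates must therefore come from elsewhere, such as computation, nonconvex prior knowledge, or good performance without a correctness guarantee. We have not shown that our kernels can be computed efficiently, or that the constants $25$ and $10$ in Theorem 4.3 can be removed.

## References

- F. Bachoc, T. Cesari, S. Gerchinovitz. Instance-dependent bounds for zeroth-order Lipschitz optimization with error certificates. NeurIPS, 2021.
- A. Barron. Universal approximation bounds for superpositions of a sigmoidal function. IEEE Trans. Inf. Theory, 1993.
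- I. Bogunovic, A. Krause. Misspecified Gaussian process bandit optimization. NeurIPS, 2021.
- R. Camilleri, J. Katz-Samuels, K. Jamieson. High-dimensional experimental design and kernel bandits. ICML, 2021.
- R. Camilleri, A. Wagenmaker, J. Morgenstern, L. Jain, K. Jamieson. Active learning with safety constraints. NeurIPS, 2022.
- B. Carl, A. Pajor. Gelfand numbers of operators with values in a Hilbert space. Invent. Math., 1988.
- D. Donoho. Statistical estimation and optimal recovery. Ann. Statist., 1994.
- E. Even-Dar, S. Mannor, Y. Mansour. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. JMLR, 2006.
- T. Fiez, L. Jain, K. Jamieson, L. Ratliff. Sequential experimental design for transductive linear bandits. NeurIPS, 2019.
- D. Foster, A. Rakhlin, A. Sekhari, K. Sridharan. On the complexity of adversarial decision making. NeurIPS, 2022.
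- J. Halton. Sequential Monte Carlo. Proc. Cambridge Philos. Soc., 1962.
- S. Hayakawa, T. Suzuki. On the minimax optimality and superiority of deep neural network learning over sparse parameter spaces. Neural Networks, 2020.
- A. Juditsky, A. Nemirovski. Functional aggregation for nonparametric regression. Ann. Statist., 2000.
- E. Kaufmann, O. Cappé, A. Garivier. On the complexity of best-arm identification in multi-armed bandit models. JMLR, 2016.
- T. Lattimore, C. Szepesvári, G. Weisz. Learning with good feature representations in bandits and in RL with a generative model. ICML, 2020.
- C. Lu, J. Paulson. No-regret Bayesian optimization with unknown equality and inequality constraints using exact penalty functions. IFAC-PapersOnLine, 2022.
- B. Neyshabur, R. Tomioka, N. Srebro. Norm-based capacity control in neural networks. COLT, 2015.
- D. Phan-Trong, H. T. Tran, S. Gupta. Black-box optimization with unknown constraints via overparameterized deep neural networks. UAI, 2025.
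- I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. Ann. Probab., 1994.
- N. Srinivas, A. Krause, S. Kakade, M. Seeger. Gaussian process optimization in the bandit setting: no regret and experimental design. ICML, 2010.
- A. Wagenmaker, J. Katz-Samuels, K. Jamieson. Experimental design for regret minimization in linear bandits. AISTATS, 2021.
- G. Wasilkowski. Some nonlinear problems are as easy as the approximation problem. Comput. Math. Appl., 1984.
- W. Xu, Y. Jiang, B. Svetozarevic, C. Jones. Constrained efficient global optimization of expensive black-box functions. ICML, 2023.
- R. Zhao. The instance-dependent price of certified Lipschitz optimization. arXiv:2612.00986, 2026.

# Appendix

## A DETAILED THEORETICAL ANALYSIS

The published results used below are stated in Section A.2.

### A.1 PROOFS OF THE MAIN RESULTS

#### A.1.1 Proof of Lemma 3.3

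Put $\mathcal H=\{f/w:f\in\mathcal F\}$, $\nu=nw^2$, and $\langle u,v\rangle_\nu=\sum_z\nu(z)u(z)v(z)$. The hypothesis says that $h\in\mathcal H$ and $\|h\|_\nu\le1$ imply $\|h\|_\infty\le1$.

**Step 1: a linear identity.** Every $h\in\mathcal H$ satisfies $h(x)-\|h\|_\nu\le1$. This is the hypothesis when $\|h\|_\nu\le1$. Otherwise apply the hypothesis to $h/\|h\|_\nu\in\mathcal H$.

Let $a$ range over vectors supported on $\operatorname{supp}\nu$. The minimax theorem gives

$$\min_{\|a\|_\nu\le1}\max_{h\in\mathcal H}\big[h(x)-\langle a,h\rangle_\nu\big]=\max_{h\in\mathcal H}\big[h(x)-\|h\|_\nu\big]\le1 .$$

Let $a_x$ be a minimizer and define $(Su)(x)=\langle a_x,u\rangle_\nu$. By symmetry of $\mathcal H$,

$$\|a_x\|_\nu\le1,\qquad\|h-Sh\|_\infty\le1\quad\text{for all }h\in\mathcal H.\tag{2}$$

**Step 2: a sparse random approximation of $S$.** Put $\bar a_x=a_x\mathbf 1\{|a_x|\le4\}$. Then

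$$\sum_z\nu(z)\,|a_x(z)-\bar a_x(z)|\le\tfrac14\|a_x\|_\nu^2\le\tfrac14 .$$

For $1\le j\le J$ and $z\in\mathcal X$, let $M_j(z)$ be independent random roundings of $L\nu(z)$ to an adjacent integer, with mean $L\nu(z)$. Each is within $1$ of its mean and has variance at most $L\nu(z)$. Define

$$(S_ju)(x)=\frac1L\sum_zM_j(z)\,\bar a_x(z)\,u(z).$$

Let $u$ map $\mathcal X$ into a Hilbert space, be independent of $M_j$, and satisfy $\max_z\|u(z)\|=U$. Given $u$, the centered summands of $(S_ju)(x)$ have norm at most $4U/L$ and total variance at most $U^2/L$. Lemma A.4 at level $U/4$, together with the truncation error $U/4$, gives

$$\mathbb P\Big(\max_x\big\|((S-S_j)u)(x)\big\|>U/2\Big)\le2Ne^{-3L/128}.\tag{3}$$

Next, $\sum_zM_j(z)\bar a_x(z)^2$ has mean at most $L$, variance at most $16L$, and centered summands bounded by $16$. The same lemma gives

$$\mathbb P\Big(\max_x\sum_zM_j(z)\bar a_x(z)^2>2L\Big)\le2Ne^{-3L/128}.\tag{4}$$

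**Step 3: iterating on the residual.** Using $S_1$ alone would incur an error proportional to $\|h\|_\infty$, which can be $1/w_0$. We therefore apply each random operator only to the current residual. Define matrices

$$Q_0=0,\qquad Q_j=SQ_{j-1}+S_j(\mathrm{Id}-Q_{j-1})=(S-S_j)Q_{j-1}+S_j .$$

Let $M=\sum_jM_j$ and $Z=\{z:M(z)>0\}$. By induction, the columns of $Q_j$ indexed outside $Z$ vanish. For $h=f/w$,

$$h-Q_jh=(h-Sh)+(S-S_j)(h-Q_{j-1}h).$$

The matrix $Q_{j-1}$ is independent of $M_j$. Outside the exceptional events of (3), inequality (2) thus gives $\|h-Q_jh\|_\infty\le1+\frac12\|h-Q_{j-1}h\|_\infty$. Hence

$$\|h-Q_Jh\|_\infty\le2+2^{-J}/w_0\le3.\tag{5}$$

We also need to control the coefficients. Put $b(z)=\max(1,\lfloor L\nu(z)\rfloor)$. Then $M_j\le2b$ everywhere and $M\ge b$ on $Z$. Give row vectors the Hilbert norm $\|v\|_*^2=\sum_zv(z)^2/b(z)$. Outside the event in (4), row $x$ of $S_j$ has squared norm at most

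$$\frac2{L^2}\sum_zM_j(z)\bar a_x(z)^2\le\frac4L .$$

Let $r_j$ be the largest row norm of $Q_j$. Apply (3) with $u(z)$ equal to row $z$ of $Q_{j-1}$. This gives $r_j\le r_{j-1}/2+2/\sqrt L$, so

$$r_J\le4/\sqrt L\le1.\tag{6}$$

The probability that (5) or (6) fails is at most $6NJe^{-3L/128}$.

**Step 4: the kernel and the queries.** For $z\in Z$, define

$$\varphi_z(x)=\begin{cases}\mathbf 1\{x=z\},&x\in Z,\\ w(x)Q_J(x,z)/w(z),&x\notin Z.\end{cases}$$

Set

$$k(x,x')=|Z|\sum_{z\in Z}\varphi_z(x)\varphi_z(x'),\qquad m(z)=M(z)\,\lceil L/w(z)^2\rceil .$$

If $Z$ is empty, then $k$, $\mu$ and $\sigma$ vanish, and (5) already gives (b) and (c) with $f_k=0$.

Since $\lceil L/w^2\rceil\le2L/w^2$, we have $\mathbb Em\le2JL^2n$. Also $\operatorname{rank}k=|Z|\le L^{-1}\sum_z m(z)w(z)^2$. Using (6) for $x\notin Z$, and the definition directly for $x\in Z$,

$$\sum_{z\in Z}\frac{\varphi_z(x)^2}{m(z)}\le\frac{w(x)^2}{L}.\tag{7}$$

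The function $f_k=\sum_{z\in Z}f(z)\varphi_z$ equals $f$ on $Z$ and equals $wQ_Jh$ elsewhere. Its squared RKHS norm is $|Z|^{-1}\sum_{z\in Z}f(z)^2\le1$. With (5), this proves (b).

**Step 5: the posterior.** Under the prior, the coefficients of the $\varphi_z$ are independent $\mathcal N(0,|Z|)$ variables. A query at $z\in Z$ observes only the coefficient of $\varphi_z$. Put $v_z=(m(z)+1/|Z|)^{-1}$, and let $\xi_z$ be the sum of the noises at $z$. Then

$$\sigma(x)^2=\sum_z\varphi_z(x)^2v_z,\qquad f_k(x)-\mu(x)=\sum_z\varphi_z(x)\,v_z\Big(\frac{f(z)}{|Z|}-\xi_z\Big).$$

By Cauchy–Schwarz and $v_z\le|Z|$, the part without noise is at most $\sigma(x)$ in absolute value. Given $(k,m)$, the noise part is a centered Gaussian with variance $\sum_z\varphi_z(x)^2v_z^2m(z)\le\sigma(x)^2$.

Hence $|f_k-\mu|\le\sqrt L\,\sigma$ everywhere, except with probability at most $2Ne^{-(\sqrt L-1)^2/2}\le2Ne^{-L/8}$. By (7), $\sqrt L\,\sigma\le w$. This proves (c).

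**Step 6: size and information gain.** The total $|m|$ is a sum of independent variables in $[0,2L/w_0^2]$, some of them constant. Its mean is at most $2JL^2(|n|+w_0^{-2})$. By the multiplicative Chernoff bound, it exceeds twice this quantity with probability at most $e^{-L/3}$.

For $t\ge|m|$, inequality (7) gives $\sum_z\varphi_z(x)^2\le t$. Any kernel matrix on $t$ points therefore has rank at most $|Z|$ and trace at most $|Z|t^2$. Concavity of the logarithm gives $\gamma_t\le\frac12|Z|\log(1+t^2)$, which proves (a).

The total failure probability is at most $9NJe^{-3L/128}\le\delta$. ∎

#### A.1.2 Proof of Theorem 4.1

**Lemma A.1.** *Under the hypotheses of Theorem 4.1, a design of mass at most $8T$ resolves the constant profile $2\varepsilon$.*

*Proof.* Run the algorithm on the zero function. Let $n_0$ be its expected query counts and $p$ the law of its output $\hat x$. Put $n=4(n_0+p/\varepsilon^2)$, so that $|n|\le8T$.

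Suppose that $g\in\mathcal F$ and $\sum ng^2\le1$. By Markov's inequality, $|g(\hat x)|\le\varepsilon$ with probability at least $3/4$ under the zero function. By Lemma A.3, the same event has probability at least $1/2$ under $g$. It therefore intersects the event $g(\hat x)\le\min g+\varepsilon$, and so $\min g\ge-2\varepsilon$. The same argument applies to $-g$. ∎

Apply Lemma 3.3 to this design with $w\equiv2\varepsilon$ and failure probability $\delta/(K+1)$, and take a union bound over the $K+1$ functions. Here $J,L\le C\mathcal L$. Put $t=33JL^2T$. If $|m|>t$, which occurs only on the failure event, make no queries.

On the success event, $\operatorname{rank}k\le4\varepsilon^2t/L$. Parts (a) and (b) of the theorem now follow from the lemma.

For (c), an optimal feasible point satisfies all LCB conditions. The selected point $\hat x$ thus has $f(\hat x)\le\mu_0(\hat x)+8\varepsilon\le f^*+16\varepsilon$. It also has $c_i(\hat x)\le\mu_i(\hat x)+8\varepsilon\le16\varepsilon$. ∎

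#### A.1.3 Proof of Proposition 4.2

Use Lemma A.1 and Step 1 above with $w\equiv2\varepsilon$. Then $\Gamma:=32T\varepsilon^2\ge\sum_z\nu(z)$. Let $S^\circ$ be $S$ viewed as an operator on $L^2(\nu)$. By (2),

$$\|S^\circ\|_{\rm HS}^2=\sum_z\nu(z)\|a_z\|_\nu^2\le\Gamma,\qquad\|(\mathrm{Id}-S^\circ)h\|_\nu\le\sqrt\Gamma\quad(h\in\mathcal H).$$

Let $V$ be spanned by the right singular vectors of $\mathrm{Id}-S^\circ$ with singular value at most $1/2$. Every unit vector $v\in V$ has $\|S^\circ v\|_\nu\ge1/2$, so $\dim V\le4\Gamma$.

Decompose $h=v+r$ in $L^2(\nu)$, with $v\in V$ and $r\perp V$. The singular value decomposition gives $\|r\|_\nu\le2\sqrt\Gamma$. By (2), $\|h-Sv-Sr\|_\infty\le1$.

The operator $S:L^2(\nu)\to\ell_\infty^N$ has norm at most $1$. Apply Lemma A.5 with $s=\lceil\Gamma\log(N+1)\rceil$. It gives a space $E$ of dimension at most $s$, independent of $h$, with $\operatorname{dist}_\infty(Sr,E)\le C$. Thus $f=2\varepsilon h$ is within $C\varepsilon$ of $SV+E$. ∎

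#### A.1.4 Proof of Theorem 4.3

**Part (a).** We may assume $\tau<\infty$. Run the competitor on $I$, with expected query counts $n_0$ and output law $p$. Put

$$n=4\cdot24^2\big((K+1)n_0+p/\varepsilon^2\big).$$

It suffices to show that $n$ resolves the profile defining $H$. If it does not, symmetry gives $g\in\mathcal F$ and $x\in\mathcal X$ with

$$\sum ng^2\le1,\qquad24g(x)<-[G_{\ell^\circ}(x)]^+-2\varepsilon .$$

Let $I'$ be obtained by adding $24g$ to all $K+1$ functions. Its functions lie in $25\mathcal F$. In $I'$, the point $x$ is feasible and has objective value below $\ell^\circ-2\varepsilon$.

Under $I$, a correct output has $c(\hat x)\le\varepsilon$, and hence $f(\hat x)\ge\ell^\circ$. Together with Markov's inequality, this shows that the event

$$f(\hat x)\ge\ell^\circ\quad\text{and}\quad|24g(\hat x)|\le\varepsilon$$

has probability at least $0.9-0.25$. By Lemma A.3 it has probability at least $0.4$ under $I'$. On this event the output has $I'$-objective at least $\ell^\circ-\varepsilon$, so it is not an $\varepsilon$-solution of $I'$. This contradicts correctness.

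**Part (b).** The constant design $144/\varepsilon^2$ resolves $\varepsilon/12$, so $H\le144N/\varepsilon^2$. Up to and including the first budget $B\ge H$, the number of GP calls is therefore at most

$$Q=\lceil2+\log_2(144N)\rceil\,\lceil\log_2(3/\varepsilon)\rceil\,\big(1+\lceil\log_2(1/\varepsilon)\rceil\big).$$

Use failure probability $\delta/((K+1)Q)$ in every call. Lemma 3.3 applies conditionally on the past. With probability at least $1-\delta$, its conclusions hold for all functions in the first $Q$ calls. We work on this event.

In stage $j$ of a test, the estimate of $G_\ell$ has error at most $4\eta_j$ on $A$. Therefore

$$G_\ell(x)\le2\varepsilon\ \Rightarrow\ x\text{ is never removed},\qquad x\text{ survives stage }j\ \Rightarrow\ G_\ell(x)\le8\eta_j+2\varepsilon.\tag{8}$$

*Any output is accurate.* The last stage has $\eta_j\le\varepsilon$. By (8), an output satisfies $c(\hat x)\le10\varepsilon$ and $f(\hat x)\le\ell+10\varepsilon$. This suffices when $f^*\ge\ell$. Otherwise an optimal feasible point has $G_\ell\le0$ and remains in $A$, which gives $f(\hat x)\le f^*+8\varepsilon$.

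*The first budget $B\ge H$ produces an output.* Consider a point with $w(x)=\eta_i$. If $i\ge1$, it survived stage $i-1$, so $G_\ell(x)\le16\eta_i+2\varepsilon$. The same bound holds for $i=0$, since $G_\ell\le3$. As $\varepsilon\le2\eta_i$, every profile used by the test satisfies

$$[G_\ell]^++2\varepsilon\le24w .$$

If $\ell\le\ell^\circ$, then $G_{\ell^\circ}\le G_\ell$. The design defining $H$ then resolves $w$, so the test cannot return HIGH.

If $\ell\ge\ell^\circ-2\varepsilon$, the point defining $\ell^\circ$ has $G_\ell\le2\varepsilon$. By (8), the test cannot return LOW.

Until an output is produced, the search interval therefore contains $[\ell^\circ-2\varepsilon,\ell^\circ]$. After all bisections its length would be at most $\varepsilon$, so an output must occur.

*Counting queries.* Since $w_0\ge\varepsilon/2$ and $B\ge\varepsilon^{-2}$, a call at budget $B$ uses at most $20JL^2B\le C\mathcal L^3B$ queries. There are at most $C\mathcal L^2$ calls per budget. The budgets used sum to at most $4(H+\varepsilon^{-2})$. ∎

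#### A.1.5 Proof of Theorem 4.4

**Lemma A.2.** *Let $I\in\mathcal F^{K+1}$ have gap function $\Delta$, and let $0<\theta\le1/2$. There is a design $n$ with $|n|=T$ and $\sum n\Delta\le\rho/\theta$ that resolves $2\theta\Delta+8\rho/T$.*

*Proof.* Take an algorithm with worst-case expected regret at most $\rho$. Let $n$ be its expected query counts on $\theta I$. That instance has gap function $\theta\Delta$, which gives the first two properties.

Suppose that $g\in\mathcal F$ and $\sum ng^2\le1$. Let $I'$ have objective $\theta f+g/2\in\mathcal F$ and constraints $\theta c_i$.

Under $\theta I$, Cauchy–Schwarz gives $\mathbb E\sum_t|g(x_t)|\le\sqrt T$. So $\sum_t|g(x_t)|\le4\sqrt T$ with probability at least $3/4$. By Lemma A.3, this event has probability at least $1/2$ under $I'$.

On this event, comparison with any fixed $x$ shows that the regret in $I'$ is at least

$$-2\sqrt T-T\theta\Delta(x)-Tg(x)/2 .$$

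Regret is always nonnegative, so this quantity is at most $2\rho$. Since $\rho\ge\sqrt T$, we obtain $-g(x)\le2\theta\Delta(x)+8\rho/T$. The same holds for $-g$. ∎

Algorithm 2 runs stage $j$ only if $2^{-j}\ge16/\sqrt T$, so there are at most $\log_2T$ stages. Use failure probability $1/((K+1)T^2)$ in each call. Some call fails with probability at most $1/T$. Since $\Delta\le2+\Lambda$, the rounds after a failure contribute at most $\kappa$ to the expected regret.

If the calls through stage $j$ succeed, then $|\hat P-P|\le\kappa\eta_j$ on $A$ in that stage. Inductively, a minimizer of $P$ stays active. Every survivor of stage $j$ has $\Delta\le5\kappa\eta_j$, and every point removed in that stage has $\Delta>\kappa\eta_j$. Thus, whenever all earlier calls have succeeded, the profile in stage $j$ satisfies

$$\max\Big(\frac{\Delta}{10\kappa},\,\eta_j\Big)\le w\le\frac\Delta\kappa+\eta_j.\tag{9}$$

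Put $a_j=\eta_jT/(16\rho)\ge1$. Apply Lemma A.2 to the true instance with $\theta=1/(40\kappa a_j)$, and divide the resulting design by $a_j^2$. By (1), the new design $n'$ resolves

$$\frac{\Delta}{20\kappa}+\frac{\eta_j}2\le w .$$

By (9), its cost is

$$\sum_xn'(x)w(x)\le\frac{\rho/(\theta\kappa)+T\eta_j}{a_j^2}=\frac{56\rho}{a_j}.$$

The algorithm does not know $n'$, but its own design $n$ costs no more. By Lemma 3.3 and (9), the conditional expected regret of the stage is at most

$$2JL^2\sum_xn(x)\Delta(x)\le20\kappa JL^2\sum_xn(x)w(x)\le1120\,\kappa JL^2\rho/a_j .$$

The $a_j$ halve at each stage and are at least $1$, so $\sum_j1/a_j\le2$. Also $J,L\le C\log(2N(K+1)T)$.

When the loop ends at index $j$, every active point has $\Delta\le10\kappa\eta_j\le160\kappa\rho/T$. The remaining rounds contribute at most $160\kappa\rho$. Adding these terms proves the theorem. ∎

#### A.1.6 Proof of Corollary 5.1

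The second inequality is Theorem 4.1(b) with $K=0$ and $\delta=1/(10(N+1))$.

For the first, couple all functions by using the same kernel, query points and noise. The error $\mu-g$ is then affine in $g$. Since the noise is symmetric, the guarantee for $g$ also holds for $-g$.

By Carathéodory's theorem, each $f\in\mathcal F$ is a convex combination of at most $N+1$ elements of $\mathcal G\cup-\mathcal G$. A union bound gives $\|\mu-f\|_\infty\le\varepsilon$ with probability at least $9/10$. A minimizer of $\mu$ is then a $2\varepsilon$-solution. ∎

### A.2 TECHNICAL LEMMAS

**Lemma A.3** (change of measure; Kaufmann et al., 2016, Lemma 1, with Pinsker's inequality). *Suppose an algorithm has finite expected query counts $n_0$ on an instance $I$. Let $I'$ be another instance, and let $\mathcal E$ be an event determined by the queries, observations and output of a terminating run. Then*

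$$\mathbb P_{I'}(\mathcal E)\ge\mathbb P_I(\mathcal E)-\frac12\Big(\sum_xn_0(x)\sum_{a=0}^K\big(f_a(x)-f_a'(x)\big)^2\Big)^{1/2}.$$

If the algorithm need not stop under $I'$, apply the inequality to runs truncated at a fixed time and let that time tend to infinity.

**Lemma A.4** (Bernstein's inequality in Hilbert space; Pinelis, 1994). *Let $X_i$ be independent centered random vectors in a Hilbert space, with $\|X_i\|\le b$ and $\sum_i\mathbb E\|X_i\|^2\le v$. For every $s>0$,*

$$\mathbb P\Big(\Big\|\sum_iX_i\Big\|\ge s\Big)\le2\exp\Big(-\frac{s^2}{2v+2bs/3}\Big).$$

**Lemma A.5** (Carl and Pajor, 1988, in dual form). *Let $S$ be a linear map of norm at most $1$ from a Hilbert space to $\ell_\infty^N$. For every integer $s\ge1$ there is a subspace $E\subseteq\mathbb R^N$ of dimension at most $s$ such that, for all $r$,*

$$\operatorname{dist}_\infty(Sr,E)\le C\sqrt{\log(N+1)/s}\;\|r\| .$$
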